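# A p-value that controls both types of error can lose almost all the power

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic test accepts a hypothesis, rejects it, or remains in doubt. A p-value yields such tests for all error bounds $(\alpha,\beta)$ at once. However, it forces the rejection regions to be nested, which those of optimal tests need not be. We find the worst-case cost of this constraint for randomized procedures.

Suppose that uniformly most powerful unbiased agnostic tests exist for all $\alpha,\beta\le 1/2$, with rejection region determined by $\alpha$ and acceptance region by $\beta$. If only the error bounds must be respected, thresholding one statistic can keep a fraction $0.7176\ldots$ of their power at every parameter and level. It can keep all the power if the bounds are multiplied by $e$. If the tests must also be unbiased, as they are when one p-value controls both errors at all levels, the fraction that can be guaranteed for $\alpha,\beta\in[e^{-\ell},1/2]$ is $(1+\log\ell+o(1))/\ell$, which vanishes as $\ell\to\infty$. A family of models on finite sample spaces shows that these guarantees are best possible. The factor $e$ is also sharp for maximin tests between composite hypotheses.

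## 1 Introduction

A p-value lets each reader of a study choose a level. The price is that data which are significant at one level must be significant at every larger level. Optimal tests are derived one level at a time, and need not have this property.

The issue is central to agnostic tests, which may remain in doubt and can therefore bound both the type I and the type II error (Neyman, 1976; Berg, 2004). Coscrato, Izbicki and Stern (2018) construct them in two ways. Under monotone likelihood ratios and in exponential families, they derive uniformly most powerful (UMP) or uniformly most powerful unbiased (UMPU) tests. For other models, they take the p-value of a nested family of unbiased tests, reject when $p<\alpha$, and accept when $p\ge 1-\beta$. They prove that this recipe controls both errors, but do not bound the power that it gives up.

Stein (1951) showed that most powerful tests of a composite hypothesis can fail to be nested; see also Lehmann and Romano (2005, Chapter 3). In the other direction, one statistic is minimax at all levels when the hypotheses are given by 2-alternating capacities (Huber and Strassen, 1973). Recent work studies the levels at which UMPU tests exist (McCormack, 2025) and their p-values in exponential families (Bar-Lev and Hoessly, 2026). We know of no earlier sharp bound on the power lost through nesting.

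Here we obtain such bounds, taking UMPU agnostic tests as the benchmark. Nesting alone costs a constant factor. Nesting combined with unbiasedness costs a factor of order $\log(1/\alpha)/\log\log(1/\alpha)$ in the worst case, where $\alpha$ is the smallest level of interest. In particular, for every $\varepsilon>0$ there is a model in which every p-value that fits the above recipe has power below $\varepsilon$ at a level and parameter where the UMPU test has power $1$.

We borrow three ideas. The randomly shifted geometric grid comes from online bidding, whose optimal ratio is $e$ (Chrobak et al., 2008), and Lemma 16 is a weighted version of the duality argument for that problem. Theorem 12 uses the distributions that solve the pricing problem of Bergemann and Schlag (2008). Models with fixed marginals and unknown dependence are standard in the theory of merging p-values (Vovk and Wang, 2020).

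Section 2 defines the problem and the main model. Section 3 finds the cost of nesting, and Section 4 the cost of nesting unbiased tests. Proofs are in Section 6.

## 2 Tests based on a single statistic

The data $X$ have law $P_\theta$, and $\Theta$ is partitioned into $H_0$ and $H_1$. All tests, regions and statistics may depend on auxiliary independent uniform variables. An agnostic test $\phi$ takes the value $0$ (accept), $1$ (reject) or $\frac12$ (doubt). We follow the terminology of Coscrato et al. (2018), adding a tolerance for bias.

**Definition 1.** Let $\alpha_\phi=\sup_{H_0}P_\theta(\phi=1)$ and $\beta_\phi=\sup_{H_1}P_\theta(\phi=0)$. The test has *size* $(\alpha,\beta)$ if $\alpha_\phi\le\alpha$ and $\beta_\phi\le\beta$, and *level* $(\alpha,\beta)$ if both are equalities. Its *power* $\pi_\phi(\theta)$ is $P_\theta(\phi=0)$ on $H_0$ and $P_\theta(\phi=1)$ on $H_1$.

**Definition 2.** A test is *$\delta$-unbiased* if $\pi_\phi\ge(1-\delta)\alpha_\phi$ on $H_1$ and $\pi_\phi\ge(1-\delta)\beta_\phi$ on $H_0$. It is *unbiased* if this holds with $\delta=0$. An $(\alpha,\beta)$-level test is *UMPU* if its power is everywhere at least that of every unbiased $(\alpha,\beta)$-size test.

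**Definition 3.** A collection of tests $(\psi_{\alpha,\beta})$ is *based on a statistic* $T\in[-\infty,\infty]$ if $\psi_{\alpha,\beta}$ accepts exactly when $T\le c_0(\beta)$ and rejects exactly when $T>c_1(\alpha)$. Here $c_0$ is nondecreasing, $c_1$ is nonincreasing, and $c_0(\beta)\le c_1(\alpha)$.

**Definition 4.** A statistic $p\in[0,1]$ is an *agnostic p-value* if, whenever $\alpha+\beta\le1$, the test that rejects when $p<\alpha$ and accepts when $p\ge1-\beta$ has size $(\alpha,\beta)$.

Equivalently, for every $t\in[0,1]$,
$$P_\theta(p<t)\le t\ \text{ on }H_0,\qquad P_\theta(p<t)\ge t\ \text{ on }H_1. \tag{1}$$
The p-value of a nested family of unbiased tests satisfies (1). Conversely, (1) shows that the tests obtained from any agnostic p-value are unbiased. They are based on the statistic $1-p$.

Assumption 5 describes the benchmark against which these collections are compared.

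**Assumption 5.** For all $\alpha,\beta\in(0,\frac12]$ there is an UMPU $(\alpha,\beta)$-level test $\phi_{\alpha,\beta}$. Its rejection region $R_\alpha$ does not depend on $\beta$, and its acceptance region $A_\beta$ does not depend on $\alpha$. Both are jointly measurable in the level and the data.

The restriction to $\alpha,\beta\le\frac12$ matters. If $R_\alpha$ and $A_\beta$ were disjoint whenever $\alpha+\beta\le 1$, and complementary when $\alpha+\beta=1$, they would be nested automatically.

### 2.1 A model with unknown dependence

In the next example one observes the apparent direction of an effect. In addition, each of $m$ laboratories reports whether the effect is significant at its own level. The dependence among the reports is a nuisance parameter.

**Example 6 (Laboratories).** Fix $0<s_1<\dots<s_m$ with $\sum_j s_j\le\frac14$. Let $X=(V,Y)$, where $V\in\{+,-\}$ and $Y\in\{0,1\}^m$. For a law $P$ of $X$, let $F_P$ be the piecewise linear function on $[0,1]$ that interpolates $F_P(0)=0$, $F_P(1)=1$ and
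$$F_P(s_j)=P(V=+,Y_j=1),\qquad F_P(\tfrac12)=P(V=+),\qquad F_P(1-s_j)=1-P(V=-,Y_j=1).$$
The parameter space consists of all $P$ such that $F_P$ is concave or convex. The null hypothesis is $H_0:P(V=+)\le\frac12$.

This parameter space is the union of two intersecting convex polytopes. It is therefore connected, and every probability is continuous in the parameter, as the recipe of Coscrato et al. (2018) requires.

**Theorem 7.** Example 6 satisfies Assumption 5. The power of $\phi_{\alpha,\beta}$ is $F_P(\alpha)$ on $H_1$ and $1-F_P(1-\beta)$ on $H_0$.

## 3 The cost of nesting

We first require only that the errors be controlled, possibly with bounds multiplied by $K$. For $0<K\le e$, let
$$\rho(K)=\inf_{0<x<1}\left\{x+K(1-x)\,x^{x/(1-x)}\right\}.$$
Numerically, $\rho(1)=0.7176\ldots$. Since $x^{x/(1-x)}$ is at least $1/e$ and tends to $1/e$ as $x\to1$, we have $\rho(e)=1$ and $\rho(K)<1$ for $K<e$.

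**Theorem 8.** Let $0<K\le e$. Consider collections $(\psi_{\alpha,\beta})_{\alpha,\beta\in(0,1/2]}$ that are based on a statistic and in which $\psi_{\alpha,\beta}$ has size $(K\alpha,K\beta)$.

1. Under Assumption 5, there is such a collection with $\pi_{\psi_{\alpha,\beta}}(\theta)\ge\rho(K)\,\pi_{\phi_{\alpha,\beta}}(\theta)$ for all $\theta,\alpha,\beta$.
2. For every $\varepsilon>0$ there is an instance of Example 6 in which every such collection has $\pi_{\psi_{\alpha,\beta}}(\theta)\le(\rho(K)+\varepsilon)\,\pi_{\phi_{\alpha,\beta}}(\theta)$ for some $\theta\in H_1$, some $\alpha$ and all $\beta$.

The statistic in part 1 runs the optimal tests on a randomly shifted geometric grid of levels, and records the smallest level at which a decision is reached. Part 2 covers every statistic, including those that are not built from the optimal tests. It uses small levels and alternatives at which the power is small.

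### 3.1 Maximin tests

The factor $e$ does not depend on the existence of UMPU tests. For arbitrary $H_0$ and $H_1$, let $b(\alpha)$ be the supremum of $\inf_{H_1}P_\theta(R)$ over regions $R$ with $\sup_{H_0}P_\theta(R)\le\alpha$. A *standard p-value* is a statistic that satisfies the first inequality in (1).

**Theorem 9.**

1. Suppose that $b(\alpha)$ is attained by jointly measurable regions $R_\alpha$, $\alpha\in(0,\frac12]$. Then some standard p-value satisfies $\inf_{H_1}P_\theta(p<e\alpha)\ge b(\alpha)$ for every $\alpha\in(0,\frac12]$.
2. No smaller constant can replace $e$, even for convex hypotheses on finite sample spaces.

Thus, without the conditions of Huber and Strassen (1973), one statistic is still minimax at all these levels up to a factor of $e$ in the level.

## 4 The cost of nesting unbiased tests

The tests in Theorem 8 can be biased, so they need not come from an agnostic p-value. Theorem 10 shows that removing the bias rules out any constant guarantee.

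**Theorem 10.** There is an absolute constant $C$ with the following property. Let $\ell\ge10$, $\tau=e^{-\ell}$ and
$$\kappa_\pm=\frac{1+\log\ell}{\ell}\pm C\left(\frac{\log\ell}{\ell}\right)^2.$$

1. Under Assumption 5, there is an agnostic p-value whose tests have power at least $\kappa_-\,\pi_{\phi_{\alpha,\beta}}(\theta)$ for all $\theta$ and all $\alpha,\beta\in[\tau,\frac12]$.
2. Under Assumption 5, there is a collection of $\tau$-unbiased $(\alpha,\beta)$-size tests, based on a statistic, that has the same guarantee for all $\alpha,\beta\in(0,\frac12]$.
3. There is an instance of Example 6 in which the following holds. For every collection of $\tau$-unbiased $(\alpha,\beta)$-size tests $(\psi_{\alpha,\beta})_{\alpha,\beta\in[\tau,1/2]}$ based on a statistic, there are $\theta\in H_1$ and $\alpha\in[\tau,\frac12]$ such that, for all $\beta$,
$$\pi_{\phi_{\alpha,\beta}}(\theta)=1\qquad\text{and}\qquad\pi_{\psi_{\alpha,\beta}}(\theta)\le\kappa_+.$$

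Part 1 gives up the very small levels, and part 2 tolerates a small bias. Part 3 shows that both are sharp to two terms, even if the two concessions are made together. It applies to every agnostic p-value.

The reason is that an unbiased test in Example 6 must be additive in the reports. In effect, it consults one laboratory chosen at random. Nesting prevents it from abandoning that laboratory as the level grows. The loss is already substantial with three laboratories.

**Example 11.** In Example 6, take $(s_1,s_2,s_3)=(10^{-7},10^{-5},10^{-3})$. Let $Q_i$ be the law under which $V=+$ and the $Y_j$ are independent with means $\min(1,s_j/s_i)$. At $\alpha=s_i$, the UMPU test has power $1$ against $Q_i$. So does the test that rejects when $V=+$ and $Y_j=1$ for all $j\ge i$. These last tests are nested and control the type I error, but they are not all unbiased. In contrast, every agnostic p-value satisfies $Q_i(p<s_i)<0.38$ for some $i$.

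### 4.1 Power at prespecified parameters

One might hope to avoid the loss by tailoring the p-value to one alternative, such as the effect size used to plan the study. The worst-case absolute loss is then exactly $1/e$.

**Theorem 12.**

1. Under Assumption 5, fix $\theta_0\in H_0$, $\theta_1\in H_1$ and $\tau\in(0,\frac12]$. There is an agnostic p-value whose tests have power at least $\pi_{\phi_{\alpha,\beta}}(\theta)-1/e$ for $\theta\in\{\theta_0,\theta_1\}$ and all $\alpha,\beta\in[\tau,\frac12]$.
2. For every $\varepsilon>0$ there are an instance of Example 6 and a point $\theta_1\in H_1$ such that every agnostic p-value has power at most $\pi_{\phi_{\alpha,\beta}}(\theta_1)-1/e+\varepsilon$ at $\theta_1$, for some $\alpha\in\{s_1,\dots,s_m\}$.

## 5 Final remarks

In the worst case, a collection of agnostic tests cannot be simultaneously nested, unbiased and within a constant factor of the optimal power. Under Assumption 5, any two of these properties can be obtained. A general power guarantee for the p-value recipe therefore needs more structure than the existence of UMPU tests at levels up to $\frac12$. When only the two error bounds matter, Theorem 8 offers an alternative that keeps over 71% of the power.

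Our lower bounds concern a single observation of $X$, and the models depend on $\varepsilon$ or $\ell$. We have not determined how much replication is needed to recover the lost power, nor the best constant in Theorem 9 when $H_1$ is a single distribution.

## References

Bar-Lev, S. K. and Hoessly, L. (2026). Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

Berg, N. (2004). No-decision classification: an alternative to testing for statistical significance. *Journal of Socio-Economics* 33, 631–650.

Bergemann, D. and Schlag, K. H. (2008). Pricing without priors. *Journal of the European Economic Association* 6, 560–569.

Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* 50, 455–478.

Coscrato, V., Izbicki, R. and Stern, R. B. (2018). Agnostic tests can control the type I and type II errors simultaneously. arXiv:1805.04620.

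Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1, 251–263.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edition. Springer.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Neyman, J. (1976). Tests of statistical hypotheses and their use in studies of natural phenomena. *Communications in Statistics – Theory and Methods* 5, 737–751.

Stein, C. (1951). A property of some tests of composite hypotheses. *Annals of Mathematical Statistics* 22, 475–476.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107, 791–808.

## 6 Demonstrations

Write $\bar s=\min(s,\frac12)$, and extend the regions to all $s>0$ by $R_s=R_{\bar s}$ and $A_s=A_{\bar s}$. Under Assumption 5, every $R_s$ is disjoint from every $A_{s'}$. The variable $U$ is uniform on $(0,1)$ and independent of everything else.

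**Lemma 13.** Under Assumption 5, let $s>0$ and $\alpha\in(0,\frac12]$. On $H_0$, $P_\theta(R_s)\le\bar s$. On $H_1$,
$$P_\theta(R_s)\ge\bar s\qquad\text{and}\qquad P_\theta(R_s)\ge\min(1,s/\alpha)\,P_\theta(R_\alpha).$$
The same holds for $A_s$ with $H_0$ and $H_1$ exchanged.

*Proof.* We may assume $s\le\frac12$. The first bound is the size condition. The second follows by comparison with the test that ignores the data. In particular, each $\phi_{\alpha,\beta}$ is unbiased. Keep each rejection of $\phi_{\alpha,\beta}$ with probability $\min(1,s/\alpha)$, and otherwise turn it into doubt. The resulting test is unbiased and has size $(s,\beta)$, so $\phi_{s,\beta}$ dominates it. Acceptance is symmetric. ∎

**Lemma 14.** Let $h>0$ and $\mathcal G=\{e^{h(j+U)}:j\in\mathbb Z\}$. For jointly measurable regions $(R_s)_{s>0}$, define
$$p_R=h^{-1}\inf\{g\in\mathcal G:X\in R_g\},\qquad\inf\emptyset=\infty.$$

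1. If $P(R_s)\le s$ for all $s$, then $P(p_R\le t)\le t$ for all $t>0$.
2. If $P(R_s)\ge q\min(1,s/\alpha)$ for all $s$, then $P(p_R<K\alpha)\ge q\,J(h,K)$, where
$$J(h,K)=\frac1h\int_{Khe^{-h}}^{Kh}\min(1,z)\,\frac{dz}{z}.$$

*Proof.* For $f\ge0$ we have $E\sum_{g\in\mathcal G}f(g)=h^{-1}\int_0^\infty f(s)\,ds/s$. A union bound gives $P(p_R\le t)\le E\sum_{g\le ht}g=t$.

For part 2, let $g$ be the largest grid point below $Kh\alpha$. Then $g/\alpha$ has density $1/(hz)$ on $(Khe^{-h},Kh)$, and $X\in R_g$ implies $p_R<K\alpha$. ∎

We next record some facts about Example 6. A concave or convex function from $[0,1]$ to $[0,1]$ that fixes both endpoints is nondecreasing. If it also fixes $\frac12$, it is the identity. Hence $H_0$ consists of the laws with $F_P$ convex, and $H_1$ of those with $F_P$ concave and different from the identity.

Define $Q_i$ as in Example 11, for general $m$. Then $F_{Q_i}(w)=\min(1,w/s_i)$, so $Q_i\in H_1$. Let $B\subset H_0$ be the set of laws for which $F_P$ is the identity. Mixing with $Q_1$ shows that $B$ lies in the closure of $H_1$.

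Let $e_j$ be the $j$-th unit vector. The law $P_0\in B$ gives mass $s_j$ to each of $(\pm,e_j)$, and mass $\frac12-\sum_js_j\ge\frac14$ to each of $(\pm,0)$.

**Lemma 15.** In Example 6, let $\psi$ be a $\delta$-unbiased $(\alpha,\beta)$-size test. Let $r(v,y)$ and $a(v,y)$ be its probabilities of rejection and acceptance given $X=(v,y)$. Then
$$\Big|r(v,y)-r(v,0)-\sum_jy_j\big(r(v,e_j)-r(v,0)\big)\Big|\le\frac{\delta\alpha}{s_1}.$$
The same holds for $a$, with $\beta$ in place of $\alpha$.

*Proof.* Every $P\in B$ lies in $H_0$ and in the closure of $H_1$. Therefore
$$(1-\delta)\alpha_\psi\le E_Pr\le\alpha_\psi,\qquad(1-\delta)\beta_\psi\le E_Pa\le\beta_\psi. \tag{2}$$
Let $n=\sum_jy_j$. The claim is trivial if $n\le1$. Otherwise, modify $P_0$ as follows. Remove mass $s_1$ from each $(v,e_j)$ with $y_j=1$, add mass $s_1$ to $(v,y)$, and add mass $(n-1)s_1$ to $(v,0)$. The new law is in $B$. The expectation of $r$ changes by $s_1$ times the expression inside the absolute value, and by (2) this change is at most $\delta\alpha$ in magnitude. The same argument applies to $a$. ∎

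**Proof of Theorem 7.** Attach the events $\emptyset$, $\{V=+,Y_j=1\}$ and $\{V=+\}$ to the levels $0$, $s_j$ and $\frac12$. At other levels, define $R_\alpha$ by randomizing between the two adjacent events with the weights of linear interpolation. Define $A_\beta$ in the same way from $V=-$. These regions are disjoint and jointly measurable. They satisfy $P(R_\alpha)=F_P(\alpha)$ and $P(A_\beta)=1-F_P(1-\beta)$, so the test has level $(\alpha,\beta)$.

Let $\psi$ be unbiased with size $(\alpha,\beta)$. By Lemma 15, $r$ and $a$ are affine in $y$ for each $v$. Hence $E_Pr$ and $E_Pa$ depend on $P$ only through $F_P$.

For $w\in[0,1]$, let $\xi(w)=(v,y)$, where $v=+$ exactly when $w\le\frac12$, and $y_j=1$ exactly when $\min(w,1-w)\le s_j$. If $W$ has distribution function $F_P$, then the law of $\xi(W)$ has the same curve $F_P$. Thus
$$E_Pr=\int_0^1r(\xi(w))\,F_P'(w)\,dw.$$
Taking $P\in B$ and using (2) gives $\int_0^1 r(\xi(w))\,dw\le\alpha$. For $P\in H_1$, the density $F_P'$ is nonincreasing. Since $0\le r\le 1$, it follows that $E_Pr\le F_P(\alpha)$. Likewise $\int_0^1a(\xi(w))\,dw\le\beta$, and $F_P'$ is nondecreasing on $H_0$, so $E_Pa\le1-F_P(1-\beta)$ there. ∎

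**Lemma 16.** Let $s_j=s_1e^{(j-1)\eta}$ for $1\le j\le m$, with $\eta>0$. Let $c_{ij}\ge0$ be nondecreasing in $i$ and satisfy $\sum_js_jc_{ij}\le Ks_i$. Let $d\ge0$ be a nondecreasing function such that $G(y):=\int_0^yd(z)\,dz/z\le\lambda y$ for all $y>0$. Then, for some $i$,
$$\sum_jc_{ij}\,d(s_j/s_i)\le K\lambda e^{\eta}\Big(1+\frac1{m\eta}\Big).$$

*Proof.* Put $c_{0j}=0$ and $C_k=\sum_js_jc_{kj}$. Since $d$ is nondecreasing,
$$\sum_{i\ge k}d(s_j/s_i)\le\frac{G(e^\eta s_j/s_k)}{\eta}\le\frac{\lambda e^\eta}{\eta}\,\frac{s_j}{s_k}.$$
Writing $c_{ij}$ as the sum of its nonnegative increments in $i$ gives
$$\sum_{i,j}c_{ij}\,d(s_j/s_i)\le\frac{\lambda e^\eta}{\eta}\sum_{k=1}^m\frac{C_k-C_{k-1}}{s_k}.$$
The last sum equals $(1-e^{-\eta})\sum_{k<m}C_k/s_k+C_m/s_m$, which is at most $K(m\eta+1)$. Divide by $m$. ∎

Consider a collection in Example 6 that is based on a statistic and has sizes $(K\alpha,K\beta)$. Let $r_i$ be its conditional rejection probability at $\alpha=s_i$, and put $c_{ij}=r_i(+,e_j)$. Nesting and the size condition at $P_0$ give
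$$c_{ij}\text{ is nondecreasing in }i,\qquad\sum_js_jc_{ij}\le Ks_i,\qquad r_i(+,0)\le4Ks_i. \tag{3}$$

**Proof of Theorem 8.** *Part 1.* Define $p_R$ as in Lemma 14, and $p_A$ likewise from the acceptance regions. At most one of them is finite. Reject when $p_R<K\alpha$ and accept when $p_A\le K\beta$. This collection is based on $T=1/p_R-1/p_A$. By Lemmas 13 and 14, it has sizes $(K\alpha,K\beta)$ and keeps at least a fraction $J(h,K)$ of the power.

For $K=e$, take $h=1$, which gives $J=1$. For $K<e$, write $h=\log(1/x)/(1-x)$ with $x\in(0,1)$. The continuous function $x\mapsto e^{xh}/h$ tends to $0$ as $x\to0$ and to $e$ as $x\to1$. Choose $x$ at which it equals $K$. Then $Kh=e^{xh}\ge1$, $Khe^{-h}=x$ and $x^{x/(1-x)}=1/(Kh)$. Consequently,
$$J(h,K)=\frac{1-x+xh}{h}=x+K(1-x)x^{x/(1-x)}\ge\rho(K).$$

*Part 2.* Choose $x\in(0,1)$ such that $x+K\lambda\le\rho(K)+\varepsilon/3$, where $\lambda=(1-x)x^{x/(1-x)}$. Let $d(z)=(\min(1,z)-x)_+$. For $y\ge1$,
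$$G(y)=(1-x)\left[1+\log\big(y\,x^{x/(1-x)}\big)\right]\le\lambda y.$$
On $[0,1]$, $G$ is convex and $G(0)=0$, so the same bound holds.

Choose $\eta$ and $m$ so that the bound in Lemma 16 is at most $K\lambda+\varepsilon/3$. Put $q=1/(4m+1)$. Take geometric levels with ratio $e^\eta$, so small that $\sum_js_j\le\frac14$ and $4Ks_m\le q\varepsilon/3$. This defines the model.

Given a collection, let $i$ be the index supplied by (3) and Lemma 16, and put $d_j=d(s_j/s_i)$. Let $Q$ be a law with $V=+$ and $E_QY_j=\min(1,s_j/(xs_i))$. Writing $D_z$ for the point mass at $z$, define
$$P=(1-q)P_0+q\Big[xQ+\sum_jd_jD_{(+,e_j)}+\Big(1-x-\sum_jd_j\Big)D_{(+,0)}\Big].$$
The mass at $(+,0)$ is at least $(1-q)/4-qm=0$, so $P$ is a probability law. Since $\min(x,z)+d(z)=\min(1,z)$,
$$F_P(w)=(1-q)w+q\min(1,w/s_i).$$
Thus $P\in H_1$, and the UMPU test at $\alpha=s_i$ has power at least $q$. On the other hand, $E_{P_0}r_i\le Ks_i$ and (3) give
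$$E_Pr_i\le4Ks_m+q\Big(x+\sum_jd_jc_{ij}\Big)\le q\,(\rho(K)+\varepsilon).\qquad∎$$

**Proof of Theorem 9.** *Part 1.* Discarding rejections at random shows that $b(\bar s)\ge\min(1,s/\alpha)\,b(\alpha)$. Apply Lemma 14 with $h=1$, $K=e$ and $q=b(\alpha)$, and take $p=\min(1,p_R)$.

*Part 2.* Let $K<e$. Choose $\eta$, $m$ and $\varepsilon\in(0,1/m)$ such that
$$Ke^{\eta-1}\Big(1+\frac1{m\eta}\Big)<1-2\varepsilon.$$
Take geometric levels with ratio $e^\eta$, so small that $\sum_js_j\le\frac14$ and $4Ks_m\le\varepsilon^{m+1}$. Put $q_j=(1-\varepsilon^{j+1})/2$ for $0\le j\le m$. On $\{0,1\}^m$, let $H_0$ consist of the laws with $EY_j\le s_j$ for all $j$, and $H_1$ of those with $EY_j=q_j$ for all $j$. The region $\{Y_i=1\}$ shows that $b(s_i)\ge q_i$.

Suppose a standard p-value satisfies part 1 with $K$ in place of $e$. Put $r_i(y)=P(p<Ks_i\mid Y=y)$ and $c_{ij}=r_i(e_j)$, which is nondecreasing in $i$. The null law with mass $s_j$ at each $e_j$ and the rest at $0$ gives $\sum_js_jc_{ij}\le Ks_i$ and $r_i(0)\le2Ks_m$.

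For each $i$, consider the following element of $H_1$. With probability $q_{i-1}$, draw independent bits with means $\min(1,q_j/q_{i-1})$. For each $j\ge i$, output $e_j$ with probability $q_j-q_{i-1}\le\varepsilon^i/2$. Otherwise output $0$. The power against this law is at least $q_i$, so
$$q_i\le q_{i-1}+\frac{\varepsilon^i}{2}\sum_{j\ge i}c_{ij}+2Ks_m.$$
Since $q_i-q_{i-1}=\varepsilon^i(1-\varepsilon)/2$, we obtain $\sum_{j\ge i}c_{ij}\ge1-2\varepsilon$ for every $i$. This contradicts Lemma 16 with $d(z)=\mathbb I(z\ge1)$, for which $G(y)=(\log y)_+\le y/e$. ∎

**Lemma 17.** In Example 6, consider a collection of $\delta$-unbiased $(\alpha,\beta)$-size tests that is based on a statistic and includes $\alpha=s_1,\dots,s_m$. Suppose that $\delta\le s_1$. Put $w_j=c_{mj}$ and $\Delta=5ms_m$. Then $c_{ij}\le w_j$ and $\sum_jw_j\le1+\Delta$. Moreover, every law $P$ with $P(V=+)=1$ satisfies
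$$E_Pr_i\le\Delta+\sum_jc_{ij}F_P(s_j).$$

*Proof.* Lemma 15 and (3) with $K=1$ give
$$\Big|r_i(+,y)-\sum_jy_jc_{ij}\Big|\le m\,r_i(+,0)+\frac{\delta s_i}{s_1}\le\Delta.$$
Taking expectations proves the last claim. Taking $i=m$ and $y=(1,\dots,1)$ bounds $\sum_jw_j$. The inequality $c_{ij}\le w_j$ is part of (3). ∎

**Proof of Theorem 10.** Let $h=\ell+3\log\ell$. Then $h\le2\ell$, so $h^2e^{-h}\le\tau$. Also,
$$\frac{1+\log h-1/h}{h}=\frac{1+\log\ell}{\ell}+O\!\left(\frac{\log^2\ell}{\ell^2}\right). \tag{4}$$

*Part 1.* Let $S=(h/2)e^{-hU}$. It has density $1/(hs)$ on $[s_*,h/2]$, where $s_*=he^{-h}/2\le\tau/h$. Put
$$\Lambda(\sigma)=E\big[\bar S\,\mathbb I(S\le\sigma)\big]\le\sigma/h,\qquad\mu=E\bar S<\tfrac12.$$
On the support of $S$, $\Lambda$ increases strictly and continuously from $0$ to $\mu$. Define $p=\Lambda(S)$ if $X\in R_S$, and $p=1-\Lambda(S)$ if $X\in A_S$. Otherwise draw $p$ uniformly from $(\mu,1-\mu)$.

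For $t\le\mu$ we have $E[\bar S\,\mathbb I(\Lambda(S)<t)]=t$. Conditioning on $S$ and using Lemma 13 therefore proves (1) for $t\le\mu$. The same argument with $A_S$ proves it for $t\ge1-\mu$. Between these values $P_\theta(p<t)$ is affine in $t$. Hence $p$ is an agnostic p-value.

If $X\in R_S$ and $S<h\alpha$, then $p<\alpha$. For $\theta\in H_1$ and $\alpha\in[\tau,\frac12]$, Lemma 13 gives
$$P_\theta(p<\alpha)\ge\frac{P_\theta(R_\alpha)}{h}\int_{s_*}^{h\alpha}\min(1,s/\alpha)\frac{ds}{s}\ge P_\theta(R_\alpha)\,\frac{1+\log h-1/h}{h}.$$
Acceptance is symmetric, and (4) completes this part.

*Part 2.* Use the collection in the proof of Theorem 8 with $K=1$ and the present $h$. It keeps a fraction $J(h,1)=(1+\log h)/h-e^{-h}$, which is at least the left side of (4).

It remains to bound the bias. Let $g$ be the largest grid point below $h\alpha$. Since $g<h/2$, we have $g\le h\bar g$. The smaller grid points therefore sum to
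$$\frac{g}{e^h-1}\le h^2e^{-h}\,\bar g\le\tau\bar g.$$
By Lemma 13, the rejection probability is at most $(1+\tau)E\bar g$ on $H_0$ and at least $E\bar g$ on $H_1$. Acceptance is symmetric. Since $1/(1+\tau)\ge1-\tau$, the tests are $\tau$-unbiased.

*Part 3.* Put $\eta=\lambda=1/\ell$ and $m=\lfloor\ell(\ell-4\log\ell)\rfloor+1$. Take geometric levels with ratio $e^\eta$ and $s_m=\ell^{-4}$. Then
$$m\le\ell^2,\qquad m\eta\ge\ell-4\log\ell>0,\qquad s_1\ge\tau,\qquad\sum_js_j\le\tfrac14.$$
Lemma 17 applies, with $\Delta\le5/\ell^2$. By Theorem 7, the UMPU test at $\alpha=s_i$ has power $1$ at $Q_i$.

Let $k(z)=(\min(1,z)-\lambda z)_+$. Since $\min(1,z)\le\lambda z+k(z)$, Lemma 17 and (3) give
$$E_{Q_i}r_i\le\Delta+\lambda+\sum_jw_j\,k(s_j/s_i).$$
The function $k$ is nondecreasing up to $z=1$ and nonincreasing afterwards. Also, $k\le1$ and $\int_0^\infty k(z)\,dz/z=\log(1/\lambda)$. Hence $\sum_{n\in\mathbb Z}k(e^{n\eta})\le1+\eta^{-1}\log(1/\lambda)$. Averaging over $i$ yields
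$$\min_iE_{Q_i}r_i\le\frac5{\ell^2}+\frac1\ell+\Big(1+\frac5{\ell^2}\Big)\frac{\log\ell+1/\ell}{\ell-4\log\ell}=\frac{1+\log\ell}{\ell}+O\!\left(\frac{\log^2\ell}{\ell^2}\right).\qquad∎$$

**Proof of the bound in Example 11.** Here $\Delta=0.015$, so some $i$ has $w_i\le1.015/3$. By (3), $\sum_{j>i}c_{ij}\le0.01$. Lemma 17 gives
$$Q_i(p<s_i)\le0.015+0.01\sum_{j<i}w_j+w_i+0.01<0.38.\qquad∎$$

**Proof of Theorem 12.** *Part 1.* Let $f(s)=P_{\theta_1}(R_s)$. By Lemma 13, $f$ is nondecreasing and $f(s)/s$ is nonincreasing on $(0,\frac12]$, so $f$ is continuous. Let $Z=e^{-U}$, which has density $1/z$ on $[1/e,1]$. Let $S$ be the smallest $s\in[\tau,\frac12]$ with $f(s)\ge Z$, or $\frac12$ if there is none. Define $S'$ in the same way from $P_{\theta_0}(A_s)$.

Draw $p$ uniformly from $(0,S)$ if $X\in R_S$, from $(1-S',1)$ if $X\in A_{S'}$, and from $[S,1-S']$ otherwise. Given $Z$, Lemma 13 and linear interpolation yield (1). Thus $p$ is an agnostic p-value.

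If $\alpha\in[\tau,\frac12]$ and $Z\le f(\alpha)$, then $S\le\alpha$ and $f(S)\ge Z$. Therefore
$$P_{\theta_1}(p<\alpha)\ge E\big[Z\,\mathbb I(Z\le f(\alpha))\big]\ge f(\alpha)-1/e.$$
The argument at $\theta_0$ is symmetric.

*Part 2.* Let $m\ge3$, take levels with $s_j/s_{j+1}=\lambda$, and let $\theta_1$ be the law $P=m^{-1}\sum_iQ_i$. Then $j/m\le F_P(s_j)\le j/m+\lambda$. By (3), $\sum_{j>i}c_{ij}\le\lambda$. By Lemma 17, the power lost at $\alpha=s_i$ is at least
$$\frac im-\sum_{j\le i}w_j\frac jm-\Delta-\lambda(2+\Delta).$$
Let $I\in\{1,\dots,m\}$ be random, with $\Pr(I\ge j)=\min(1,m/(ej))$. Then
$$E\,\frac Im\ge\int_{1/m}^1\min\Big(1,\frac1{ez}\Big)dz\ge\frac2e-\frac1m,\qquad E\sum_{j\le I}w_j\frac jm\le\frac{1+\Delta}{e}.$$
Hence, for some $i$, the loss is at least $1/e-1/m-2\Delta-\lambda(2+\Delta)$. Take $m$ large, and then $\lambda$ and $s_m$ small. ∎
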